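# On the Convergence Rate of Graph Transformers with Shortest-Path Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

The SEG-WL test bounds the expressive power of a graph Transformer, with one iteration for each layer. With the shortest path distance (*SPD*) or shortest path induced subgraph (*SPIS*) encoding, it never needs more iterations than the Weisfeiler-Lehman (WL) test. We determine the minor-closed graph classes on which these encodings beat the linear worst case. The WL test needs $\Theta(n)$ iterations as soon as the class contains every path. For *SPD* and *SPIS* the obstruction is the **fan**, a path together with one node adjacent to all of it. If the class contains every fan, both tests need $\Theta(n)$ iterations. Otherwise both converge in $O(n^{1-\varepsilon})$ iterations, where $\varepsilon>0$ depends only on the excluded fan. This dependence is necessary: for every $q\ge2$ we construct graphs that exclude a fixed fan as a minor and need $\Omega(n^{1-1/q})$ iterations.

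## 1 Introduction

A message-passing network moves information across one edge per layer. A graph Transformer lets every node attend to every other node, and describes the graph through structural encodings. One would expect it to need fewer layers.

Zhu, Wen, Song, Wang and Zheng [1] introduced the SEG-WL test to study such models. They analyze the *SPD* encoding of Graphormer [2] and propose *SPIS*, which also records the numbers of nodes and edges in the subgraph induced by all shortest paths between two nodes. Their Theorems 5 and 6 show that the sequence WL, *SPD*, *SPIS* increases strictly in power. They also show that each test distinguishes a pair of graphs no later than the previous one.

This comparison does not quantify the gain. It also says nothing about the pairs that only the stronger test distinguishes. We therefore ask: *On which graphs do shortest-path encodings reach their full power in a sublinear number of iterations? How large is the saving?*

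We answer the first question for every minor-closed class. One node adjacent to a long path makes all distances at most two, so information must again travel along the path step by step. We prove that this is the only obstruction. The difficulty is that the tests do not identify the graphs in question, and need not even recognize their cut vertices [3]. We must therefore bound the length of a refinement whose outcome we cannot describe.

**Contributions.**

- We prove a dichotomy for *SPD* and *SPIS*. A minor-closed class needs $\Theta(n)$ iterations if it contains every fan, and $O(n^{1-\varepsilon})$ otherwise (Section 4, Theorems 1–2). The upper bound allows arbitrary node labels, and hence arbitrary absolute encodings.
- We show that no single $\varepsilon$ works for all fans. The construction uses path lengths to control which parts of a graph can influence each other (Section 5, Theorem 3).

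## 2 Related Work

### 2.1 WL Tests and Graph Transformers

**Distance Encodings.** Zhang et al. [3] independently introduced distance-based WL tests and studied their ability to detect biconnectivity. Black et al. [4] compare the power of various encodings, and Stoll et al. [5] simulate these tests with standard attention. These works concern what can be distinguished. We know of no earlier classification of graph classes by the convergence rate of a distance-based test.

**Iteration Numbers.** The WL test can need nearly $n$ iterations [6, 7]. Fürer [8] proved linear lower bounds in every fixed dimension; see [9, 10] for later bounds. On graphs of bounded treewidth, WL of sufficiently high dimension needs only logarithmically many iterations [11]. That argument places pebbles on separators and identifies the graph, and neither step is available to a test that labels single nodes. Our lower bound uses the parity gadget of Cai, Fürer and Immerman [12], and follows [8] in forcing parity to propagate sequentially.

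### 2.2 Graphs Excluding a Fan

Our structural input is a theorem of Huynh et al. [13] on excluding a ladder. Chudnovsky et al. [14, 9.2] decompose 2-connected graphs excluding a fan, with bounded depth, into cycles and pieces without long paths. Our Lemma 10 is a statement of the same kind for sets with a boundary. Lemma 9 and the neighborhood count in Lemma 5 are standard arguments from kernelization [15, 16].

## 3 Preliminaries

**Basic Notations.** Graphs are finite, simple and undirected, and have node labels $g_0$. We write $d$ for distance and $N(C)$ for the set of nodes outside $C$ with a neighbor in $C$. For $u,v$ in one component, let
$$I(u,v)=\{x: d(u,x)+d(x,v)=d(u,v)\},$$
and let $e(I)$ be the number of edges induced by a set $I$. The **fan** $F_k$ consists of a path on $k$ nodes and one further node adjacent to all of them.

**Structural Encodings.** Throughout, $S$ is *SPD* or *SPIS*. The relative encoding is, respectively,
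$$f(u,v)=d(u,v)\qquad\text{or}\qquad f(u,v)=\big(d(u,v),\,|I(u,v)|,\,e(I(u,v))\big).$$
Between different components we put $f=\infty$.

**Definition 3.1 (SEG-WL Test [1]).** The $S$-SEG-WL test computes
$$g_{t+1}(v)=\{\!\{(g_t(u),f(v,u)):u\in V\}\!\}.$$
It distinguishes two graphs at iteration $t$ if their multisets of $g_t$-labels differ.

Write $x\sim_t y$ if $g_t(x)=g_t(y)$, and $[x]_t$ for the class of $x$. Each partition refines the previous one. Iteration $t$ **separates** $x$ and $y$ if $x\sim_{t-1}y$ and $x\not\sim_t y$. Once an iteration separates nothing, no later one does, and the test has **stabilized**. We often use the following consequence of the definition.

> **(M)** If $x\sim_{t+1}x'$, then for every $y$ there is $y'\sim_t y$ with $f(x',y')=f(x,y)$.

**Definition 3.2 (Convergence Rate).** For a graph class $\mathcal C$, let $T_S(\mathcal C,n)$ be the largest $t$ such that two labeled graphs from $\mathcal C$, each with at most $n$ nodes, are first distinguished at iteration $t$.

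Counting classes gives $T_S(\mathcal C,n)\le2n$. The proof of [1, Theorem 1] shows that $t$ layers of a model with encoding $S$ are no stronger than $t$ iterations. Lower bounds on $T_S$ are therefore lower bounds on depth.

## 4 Convergence Rate on Minor-Closed Classes

**Theorem 1.** *Let $\mathcal C$ be minor-closed, and let $S$ be SPD or SPIS.*

1. *If $\mathcal C$ contains every fan, then $T_S(\mathcal C,n)=\Theta(n)$.*
2. *If $F_k\notin\mathcal C$, then $T_S(\mathcal C,n)=O(n^{1-\varepsilon})$ for some $\varepsilon=\varepsilon(k)>0$.*

The first case includes outerplanar graphs and graphs of pathwidth two. The second includes forests, cacti, and graphs with a bounded number of independent cycles in each block, such as molecules with ring systems of bounded size.

### 4.1 Fans Force Linearly Many Iterations

Let $G_{a,b}$ consist of disjoint paths on $a$ and $b$ nodes and a hub adjacent to all of them, with equal labels. It is a subgraph of $F_{a+b}$.

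**Proposition 1.** *For even $m\ge4$, the test distinguishes $G_{m,m}$ from $G_{m-1,m+1}$, but not within $(m-1)/4$ iterations.*

*Proof.* For a path node $v$, let $\rho(v)$ be its distance along the path to the nearer end. Degrees identify the hub and the ends, so the labels eventually determine $\rho$. The value $m/2$ occurs only in the second graph.

Put $\gamma_t(v)=\min(\rho(v),2t)$, and give the hub a value of its own. For $4t\le m-1$, both graphs have the same multiset of $\gamma_t$-values. The encoding of two distinct path nodes depends only on whether they are one step apart along a path, two steps apart, or neither. For $t\ge1$, the value $\gamma_t(v)$ determines the $\gamma_{t-1}$-values zero, one and two steps from $v$. The remaining values follow by subtraction from the common multiset. By induction, $\gamma_t$ determines $g_t$ by the same rule in both graphs. ∎

With the hubs deleted, the same argument gives the familiar linear lower bound for WL on any minor-closed class containing every path.

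### 4.2 Excluding a Fan Gives a Polynomial Saving

**Theorem 2.** *For every $k$ there is $\varepsilon>0$ with the following property. On every labeled $F_k$-minor-free graph with $n$ nodes and at most two components, $S$-SEG-WL stabilizes within $O(n^{1-\varepsilon})$ iterations.*

The proof is in Appendix A. After about $\sqrt n$ iterations some class is small, and distance from this class gives the graph a height function. We then show that almost every node is of one of two kinds.

A node of the first kind lies deep in a pendant part, or in a long chain of pieces joined at single nodes. It can enter a new small class only when the class of a designated *guard* splits, and there are few guards.

A node of the second kind lies in one of many small components with a common neighborhood. Such nodes see the rest of the graph in few different ways, so few iterations can separate them.

The following observation handles disconnected graphs.

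**Lemma 1.** *Let $c_t(v)$ be the label obtained by running the test on the component of $v$ alone. On any graph, $c_t$ and $g_t$ induce the same partition. Two graphs are first distinguished by $c$ and by $g$ at the same iteration.*

*Proof.* The labels paired with $\infty$ in $g_t(v)$ are obtained by subtracting the labels of the component of $v$ from those of the whole graph. By induction, $c_t$ and $g_t$ therefore induce the same partition on one graph. They also do so on two graphs together, as long as the multisets of labels agreed at time $t-1$. ∎

*Proof of Theorem 1.* Proposition 1 gives (1). For (2), take two graphs in $\mathcal C$. Apply Theorem 2 to the disjoint union of each pair of their components, which is $F_k$-minor-free because $F_k$ is connected. By Lemma 1, the joint partition induced by $c_t$ is constant after $O(n^{1-\varepsilon})$ iterations. The graphs cannot be distinguished for the first time after that. ∎

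## 5 Slow Convergence without Large Fans

A graph with no large fan minor can still simulate a long chain of dependencies through its metric.

**Theorem 3.** *For every $q\ge2$ there is $k=O(q2^q)$ such that the class $\mathcal C$ of $F_k$-minor-free graphs has $T_S(\mathcal C,n)=\Omega(n^{1-1/q})$, for both SPD and SPIS.*

### 5.1 The Construction

Let $r\ge2$. Take a Hamiltonian path of the grid $\{1,\dots,r\}^{q-1}$, scale it by three, and list its lattice points as $\lambda_1,\dots,\lambda_m$, where $m=3r^{q-1}-2$. Consecutive points differ by a unit vector. Disjoint scaled grid edges have $\ell^\infty$-distance at least three, so
$$|i-i'|>6\quad\Longrightarrow\quad\|\lambda_i-\lambda_{i'}\|_\infty\ge3.$$
Append a coordinate $\lambda_{i,q}=0$, and put $L_{i,j}=15r+(-1)^i\lambda_{i,j}\in[12r,18r]$.

The graph has $2q$ **hubs** $a_j^\beta$, for $j\le q$ and $\beta\in\{0,1\}$, and $m$ gadgets. Gadget $i$ has **centers** $(i,\xi)$ for $\xi\in\mathbb Z_2^q$, and **ports** $(i,j,\beta)$. The center $(i,\xi)$ is adjacent to the ports $(i,j,\xi_j)$. The port $(i,j,\beta)$ is joined to $a_j^\beta$ by a path of length $L_{i,j}$, called a **leg**. There are $\Theta(r^q)$ nodes. The group $\mathbb Z_2^q$ acts on the graph by flipping bits everywhere at once.

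The parity of a center is $\sum_j\xi_j$. We define two labelings $G$ and $G'$:

- The hubs $a_j^0,a_j^1$ have label $j$.
- The even centers of gadget $1$ have label *first*.
- In gadget $m$, the even centers in $G$ and the odd centers in $G'$ have label *last*.
- The other centers have label *center*, and all remaining nodes are blank.

An $F_k$ minor yields a path containing at least $k-2$ nodes of degree at least three. A path in our graph passes from one gadget to another only through a hub, so it contains at most $2q+(2q+1)(2^q+2q)$ such nodes. Hence the graph excludes $F_k$ for some $k=O(q2^q)$.

### 5.2 Analysis of the Construction

*Proof of Theorem 3.* Fix $i\ne i'$ and put $\Lambda_j=L_{i,j}+L_{i',j}$. Four legs have total length at least $48r>36r+4$, so a shortest path between centers of these gadgets uses exactly two legs. Thus
$$d\big((i,\xi),(i',\xi')\big)=\min_j\big(\Lambda_j+2+2\cdot\mathbf 1[\xi_j\ne\xi'_j]\big).$$
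This has two consequences.

**(A)** If $|i-i'|=1$, the numbers $\Lambda_j$ differ by at most one. The unique center of gadget $i'$ farthest from $(i,\xi)$ is then the one with every bit complemented.

**(B)** If $|i-i'|>6$, some $\Lambda_j$ exceeds the minimum by at least three. To see this, compare the first $q-1$ coordinates with $\Lambda_q=30r$. The differences form the vector $\pm(\lambda_i-\lambda_{i'})$ or $\pm(\lambda_i+\lambda_{i'})$, and both have norm at least three. No shortest path between centers of the two gadgets uses a leg with this index $j$. Once the two $j$-legs of gadget $i$ are removed, flipping bit $j$ in that gadget alone is an automorphism. This flip therefore preserves $f$ between the centers of the two gadgets.

*The graphs are distinguished.* The distances from a center to the nearest hub of each label determine its gadget. By (A) and induction on $i$, the label $g_i$ of a center of gadget $i$ determines its parity, by the same rule in both graphs. The $g_m$-label of a *last* center of $G$ therefore does not occur in $G'$.

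*They are not distinguished early.* For $12t<m-1$, let $\gamma_t$ record the orbit of a node under $\mathbb Z_2^q$, with one extra bit for certain centers. In gadgets $i\le1+6t$, this bit is the parity. In gadgets $i\ge m-6t$, it is the parity in $G$ and the opposite parity in $G'$. Both graphs have the same multiset of $\gamma_t$-values, so it suffices to show that $\gamma_t$ determines $g_t$ across both graphs. This holds for $t=0$.

Suppose $\gamma_{t+1}(x)=\gamma_{t+1}(x')$, and write $x'=x+\eta$ with $\eta\in\mathbb Z_2^q$. On each orbit $O$ we need a bijection $y\mapsto y'$ that preserves $\gamma_t$ and satisfies $f(x,y)=f(x',y')$. The map $y\mapsto y+\eta$ works if $O$ has no extra bit.

Otherwise $O$ is the set of centers of some gadget $i$. If $x$ is a center of a gadget $i'$ with $|i-i'|\le6$, then $\gamma_{t+1}(x)$ includes a bit defined by the same rule, and $y\mapsto y+\eta$ again works. In all other cases there is an odd $\theta$ with $f(x,y+\theta)=f(x,y)$ for all $y\in O$. For a center $x$ this is (B). Any other node is fixed by some single-bit flip, since $q\ge2$. One of the maps $y\mapsto y+\eta$ and $y\mapsto y+\theta+\eta$ now works.

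The test therefore needs at least $(m-1)/12=\Omega(r^{q-1})$ iterations. ∎

## 6 Conclusion

On minor-closed classes, shortest-path encodings converge in sublinearly many iterations exactly when a fan is excluded. The saving is then polynomial, but its exponent tends to zero as the fan grows. Although *SPIS* is strictly more expressive than *SPD*, the two encodings have the same boundary. Appendix B discusses what remains open.

## A Proof for Theorem 2

Throughout, $G$ is $F_k$-minor-free. Implied constants depend only on $k$ and on a bound $w$ for neighborhood sizes, which we later choose in terms of $k$.

In a depth-first search forest, the neighbors of a subtree $D_v$ all lie on the path above $v$. Contracting $D_v$ shows that
$$|N(D_v)|<k.\tag{1}$$
Taking $v$ to be a leaf, every $F_k$-minor-free graph has a node of degree less than $k$.

### A.1 Refinement inside a Small Set

**Lemma 2.** *Let $A\subseteq V$ and $t_1\le t_2$. Suppose that for all $y\sim_{t_1}y'$ in $A$ there are nodes $u\sim_{t_2}u'$ with $f(y,v)=f(u,v)$ and $f(y',v)=f(u',v)$ for every $v\notin A$. Then no iteration in $[t_1+|A|,t_2]$ separates two nodes of $A$.*

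*Proof.* Suppose $t_1<t<t_2$ and iteration $t$ separates no two nodes of $A$. Take $y\sim_t y'$ in $A$, with $u,u'$ as in the hypothesis. In the formal sum
$$\sum_{v\in V}\Big[(v,f(y,v))-(v,f(y',v))-(v,f(u,v))+(v,f(u',v))\Big],$$
all terms with $v\notin A$ cancel. Replacing each first coordinate $v$ by $g_{t-1}(v)$ gives zero, since $y\sim_ty'$ and $u\sim_tu'$. The labelings $g_{t-1}$ and $g_t$ induce the same partition of $A$, so replacing it by $g_t(v)$ also gives zero. Since $u\sim_{t+1}u'$, we get $y\sim_{t+1}y'$.

The iterations in $(t_1,t_2]$ that separate nodes of $A$ thus form an initial segment, and there are fewer than $|A|$ of them. ∎

Let $C$ be a connected set with $N(C)\neq\emptyset$. For $x\in C$, let $\mathbf p=(d(x,z))_{z\in N(C)}$. For $y\notin C$ in the same component, let $\tau(y)=I(x,y)\cap N(C)$.

**Lemma 3.** *The set $\tau(y)$ depends only on $N(C)$, $\mathbf p$ and $y$. Moreover,*
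$$f(x,y)=\varphi(N(C),\mathbf p,y)+\kappa_x(\tau(y)),$$
*where $\kappa_x$ has integer entries of absolute value at most $(|C|+|N(C)|)^2$.*

*Proof.* Put $d_{\mathbf p}(v)=\min_z(\mathbf p_z+d(z,v))$. This equals $d(x,v)$ for $v\notin C$, which settles *SPD* with $\kappa_x=0$.

Put $J(y)=\{v:d_{\mathbf p}(v)+d(v,y)=d_{\mathbf p}(y)\}$. Outside $C$, the sets $J(y)$ and $I(x,y)$ coincide. This gives the first claim. Every path from $C$ to $y$ meets $N(C)$, and $d_{\mathbf p}$ is 1-Lipschitz, so
$$I(x,y)\cap C=\bigcup_{z\in\tau(y)}I(x,z)\cap C,\qquad J(y)\cap C=\bigcup_{z\in\tau(y)}J(z)\cap C.$$
Take $\varphi=(d_{\mathbf p}(y),|J(y)|,e(J(y)))$. The difference $f-\varphi$ involves only nodes of $C$ and edges meeting $C$, so it is determined by $x$ and $\tau(y)$. ∎

We call $(N(C),\mathbf p,\kappa_x)$ the **profile** of $x$. If $x\in C$ and $x'\in C'$ have the same profile, then $f(x,y)=f(x',y)$ for all $y\notin C\cup C'$.

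### A.2 Small Components with Common Neighbors

Let $Z$ meet every component of $G$, and let $s\ge2$. A **cell** is a component of $G-Z$ with at most $s$ nodes and at most $w$ neighbors. A **bundle** is the union of all cells with a given neighborhood.

**Lemma 4.** *For any two bundles, at most $s^{O(1)}$ iterations separate two nodes of their union.*

*Proof.* By Lemma 3, the nodes of the union have $P=s^{O(1)}$ profiles. Call a pair of profiles *alive* at time $t$ if it is realized by nodes $u\sim_tu'$ of the union. The set of alive pairs only shrinks, so $[0,n]$ divides into at most $P^2+1$ intervals on which it is constant.

Fix such an interval $[t_1,t_2]$, and choose nodes realizing each alive pair at time $t_2$. Given $x,x'$ in the union, let $A$ consist of the cells containing $x$, $x'$ and the chosen nodes. Then $|A|\le(2P^2+2)s$, and Lemma 2 applies. So only the first $(2P^2+2)s$ iterations of the interval can separate $x$ and $x'$. ∎

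Summing over all pairs of bundles would cost a factor $|Z|^2$. The next lemma shows that far fewer pairs matter.

**Lemma 5.** *There is a constant $c\ge1$ such that, for all $Z$ and $s$ as above and all $\sigma\ge2$, some set $R$ of at most $|Z|s^c$ nodes has the following property. At most $|Z|(s\sigma)^c$ iterations $t$ separate two nodes $x,x'\notin R$ that lie in cells and satisfy $|[x]_t|\le\sigma$.*

*Proof.* We first show that there are $O(|Z|)$ bundles. Build a graph $H$ on $Z$ by processing the cells in turn. Whenever a cell has two neighbors that are not yet adjacent in $H$, join one such pair. Then $H$ is a minor of $G$, so it is $(k-1)$-degenerate. It has fewer than $k|Z|$ edges and at most $2^k|Z|$ nonempty cliques. Every cell either contributed an edge or has a clique as its neighborhood.

Put $\Delta=s+w$, and let $R$ be the union of the bundles with fewer than $\Delta$ cells. Then $|R|=O(|Z|s\Delta)$. Call a node *low* if its degree is less than $\Delta$. This is determined by $g_1$. Every cell outside $R$ is a component of the subgraph induced by the low nodes.

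Put $W=\lceil2\Delta s^2\ln(2s)\rceil$. Discard the iterations $t\le s+1$, and those $t$ for which some iteration in $[t-s,t+W+1]$ separates two nodes of $Z$. This discards $|Z|s^{O(1)}$ iterations. Let $t$ be a remaining iteration as in the statement, with $x$ and $x'$ in cells $C$ and $C'$.

*Step 1: each $z'\in N(C')$ satisfies $z'\sim_{t+W+1}z$ for some $z\in N(C)$.* Take a path of length at most $s$ from $x'$ through $C'$ to $z'$. Repeated use of (M) gives a walk from $x$ with the same $g_{t-1-s}$-labels. All its nodes are low except the last, so it ends at some $z\in N(C)$. By the choice of $t$, the nodes $z$ and $z'$ are still equivalent at time $t+W+1$.

*Step 2: each $z\in N(C)$ has $|[z]_{t+W+1}|\le2s\sigma\Delta$.* Let $m_0$ be the indicator function of $[x]_t$, and for low $v$ define
$$m_{i+1}(v)=m_i(v)+\frac1{2\Delta}\sum_{u\text{ low},\ uv\in E}\big(m_i(u)-m_i(v)\big).$$
These masses are nonnegative and have total at most $\sigma$. The mass $m_i(v)$ is determined by $g_{t+i}(v)$.

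The smallest nonzero Laplacian eigenvalue of a connected graph on at most $s$ nodes is at least $s^{-2}$. Hence
$$m_W\ge 1/s-e^{-W/(2\Delta s^2)}\ge1/(2s)\quad\text{on } C.$$
Now consider the total mass $m_W$ on the low neighbors of a node. It is determined by $g_{t+W+1}$, it is at least $1/(2s)$ at $z$, and its sum over all nodes is at most $\sigma\Delta$. This proves Step 2.

Let $K(z)$ be the first of the classes $[z]_0\supseteq[z]_1\supseteq\cdots$ of size at most $2s\sigma\Delta$, or the empty set if there is none. The two steps give $N(C')\subseteq\bigcup_{z\in N(C)}K(z)$, and the right side does not depend on $t$. So only $|Z|(s\sigma)^{O(1)}$ pairs of bundles occur. Apply Lemma 4 to each pair. ∎

### A.3 Guarded Nodes

Fix a time $t_0$ and a class $X$ of $g_{t_0}$ that meets every component. The **height** $h(v)=d(v,X)$ is determined by $g_{t_0+1}(v)$. We say that $y$ is **above** $b$ if $h(y)=h(b)+d(b,y)$. We say that $b$ **dominates** $y$ if every shortest path from $X$ to $y$ contains $b$.

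A set $B$ is **sealed** if any $x\sim_{t_0+1}x'$ in $B$ satisfy $f(x,y)=f(x',y)$ for all $y\notin B$. By Lemma 2 with $u=u'=x$, no iteration after $t_0+|B|$ separates two nodes of a sealed set.

Put $s_0=\lfloor\sqrt n\rfloor$. A node $b$ **guards** $x$ if it dominates $x$, and all nodes of height $h(x)$ above $b$ lie in one sealed set of size at most $s_0$. A class of $g_t$ is **new** if it is not a class of $g_{t-1}$.

**Lemma 6.** *For each $b$, at most $3\sigma$ iterations $t>t_0+s_0+3$ put a node guarded by $b$ into a new class of size at most $\sigma$.*

*Proof.* Let $x$ be such a node, separated from $x'$ at iteration $t$. By (M), $x'$ is above some $b'\sim_{t-2}b$. If $b\sim_{t+1}b'$, then (M) gives a node $y\sim_tx'$ above $b$, of height $h(x)$. Iteration $t$ would separate $x$ from $y$ inside the sealed set, which is impossible. Hence $[b]_{t+1}\ne[b]_{t-2}$.

Since $b$ dominates $x$, every node of $[x]_t$ is above exactly one node of height $h(b)$. By (M), every node of $[b]_{t+1}$ has a node of $[x]_t$ above it. So $|[b]_{t+1}|\le\sigma$. These sizes strictly decrease along the relevant iterations in each residue class modulo three. ∎

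**Lemma 7.** *A connected set $B\subseteq V\setminus X$ is sealed in each of the following cases.*

1. *$N(B)=\{a\}$.*
2. *$N(B)=\{a,b\}$ and, with $M=|B|+2$:*
   - *(i) $a$ dominates every node of $B\cup\{b\}$;*
   - *(ii) some path of length $M$ starts at $b$, avoids $B$, and gains height at every step;*
   - *(iii) every $a$–$b$ path avoiding $B$ has length greater than $2M$.*

*Proof.* Let $x\sim_{t_0+1}x'$ in $B$. Their heights agree and $a$ dominates both, so $d(x,a)=d(x',a)$.

In case 2 we also claim that $d(x,b)=d(x',b)$. Assume $d(x,b)\le d(x',b)$. Distances within $B\cup\{a,b\}$ are less than $M$. Let $v$ be the node $M-d(x,b)$ steps along the path in (ii). Heights show that $d(a,v)=d(a,b)+d(b,v)$, so every node of $B$ has a shortest path to $v$ through $b$. The ball of radius $M$ about $x$ contains the one about $x'$. If $d(x,b)<d(x',b)$, only the first ball contains $v$, contradicting $x\sim_1x'$.

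In both cases, Lemma 3 now gives a function $\delta$ with
$$f(x,y)-f(x',y)=\delta(\tau(y))$$
for all $y\notin B$ in the component of $B$. These differences sum to zero over any set outside $B$ defined by $g_{t_0}$-labels and by distance from $x$. We use three such sets.

First take the nodes $y\in X$ with $d(x,y)=h(x)$. Each has $\tau(y)=\tau(a)$. Indeed $a\in\tau(y)$, and if $b\in\tau(y)$ then $x$ is above $b$, so $b\in I(x,a)$. Hence $\delta(\tau(a))=0$, which finishes case 1.

In case 2, suppose $\tau(y)\notin\{\tau(a),\tau(b)\}$. Then $\tau(y)=\{a,b\}$, $\tau(a)=\{a\}$ and $\tau(b)=\{b\}$. A shortest $a$–$y$ path meeting $B$ would leave through $b$ and put $a$ in $\tau(b)$. So it avoids $B$, and likewise for a shortest $b$–$y$ path. By (iii), $d(x,y)>M$.

The nodes at distance exactly $M$ therefore contribute only $\delta(\tau(a))$ and $\delta(\tau(b))$. They include $v$, and $\tau(v)=\tau(b)$. Hence $\delta(\tau(b))=0$. Summing over the nodes at finite distance greater than $M$ shows that the one remaining value of $\delta$ is zero if it occurs. ∎

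A **necklace** is a connected set $C$ with $N(C)=\{c_0,c_{m+1}\}$, together with **joints** $c_1,\dots,c_m\in C$, where $m\ge1$. The joints must lie, in this order, on every $c_0$–$c_{m+1}$ path whose interior is a nonempty subset of $C$.

The components of $C$ minus the joints are **beads**. The neighbors of a bead lie in some pair $\{c_i,c_{i+1}\}$. For $j\ge i+2$, let $C(i,j)$ consist of $c_{i+1},\dots,c_{j-1}$ and the beads adjacent to them. This set is connected and has neighborhood $\{c_i,c_j\}$.

**Lemma 8.** *Let $C$ be a necklace disjoint from $X$, and let $s\ge2$ with $s^2\le s_0$. There is a set $Y$ of $O(s^2+|C|/s)$ joints such that, for every joint $c_l\notin Y$, each node of $C(l-1,l+1)$ is guarded by a node of $Y$.*

*Proof.* Let $\lambda_i$ be the distance from $c_0$ to $c_i$ through $C$. For $1\le i\le m$ we have $h(c_i)=\min(\alpha_i,\beta_i)$, where
$$\alpha_i=h(c_0)+\lambda_i,\qquad\beta_i=h(c_{m+1})+\lambda_{m+1}-\lambda_i.$$
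The difference $\alpha_i-\beta_i$ grows by at least two at each step. Let $p$ be the number of joints with $\alpha_i\le\beta_i$.

Choose indices called *posts* greedily, from $0$ to $m+1$. The post after $i$ is the largest $j$ such that $j=i+1$ or $|C(i,j)|\le s^2$. Unless $j=m+1$, we have $|C(i,j+1)|>s^2$, and each node lies in at most two of these sets. So there are $O(1+|C|/s^2)$ posts.

Put $c_l$ into $Y$ if $|C(l-1,l+1)|>s$, if $l$ is within $s+1$ of a post, or if $|l-p|\le5s^2$. This gives the stated size.

Let $c_l\notin Y$. Reversing the necklace if necessary, assume $l<p$. Let $i<l<j$ be consecutive posts, and put $B=C(i,j)$. Then $M=|B|+2\le2s^2$ and $p-j\ge4s^2$.

A path from $X$ to $B\cup\{c_j\}$ that avoids $c_i$ must come through $c_{m+1}$ and $c_j$. Its length is at least
$$\beta_j\ge h(c_j)+2(p-j)>h(c_j)+M,$$
so it is not shortest. Thus $c_i$ dominates $B\cup\{c_j\}$. In the same way, $c_{i+1}$ dominates $C(i+1,j)$.

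A shortest path from $c_j$ to $c_p$ in the necklace gains height at every step and is longer than $M$. A $c_i$–$c_j$ path avoiding $B$ contains $c_j,\dots,c_{m+1}$, so it is longer than $2M$. By Lemma 7, $B$ is sealed.

Now take $x\in C(l-1,l+1)$. It is dominated by $c_{i+1}\in Y$, and $h(x)\le h(c_l)+s<h(c_j)$. A path that climbs from $c_{i+1}$ to height $h(x)$ meets neither $c_i$ nor $c_j$, so it stays in $B$. Hence $c_{i+1}$ guards $x$. ∎

### A.4 Decomposing Graphs without a Large Fan

**Lemma 9.** *There is $Z_0\supseteq X$ of size $O(|X|+n/s_0)$ such that every component of $G-Z_0$ has at most $s_0$ nodes and fewer than $2k$ neighbors.*

*Proof.* Take a depth-first search forest with roots in $X$. Working upwards, choose at most $n/s_0$ nodes whose removal leaves subtrees of size at most $s_0$. Add $X$ and close under lowest common ancestors, which at most doubles the size. Call the result $Y$, and put $Z_0=Y\cup\bigcup_{v\in Y}N(D_v)$. Inequality (1) bounds its size.

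Each component $K$ of the forest minus $Y$ has the form $D_u$ or $D_u\setminus D_v$, where $v$ and the parent of $u$ lie in $Y$. The neighbors of $K\setminus Z_0$ lie in $N(D_u)\cup N(D_v)\subseteq Z_0$, omitting $N(D_v)$ in the first case. Apply (1) again. ∎

We decompose these components by a game. A **position** is a connected set with nonempty neighborhood. It is **pendant** if it has exactly one neighbor. In one **move** we delete either a single node of the position, or all the joints of a necklace structure on it. An opponent then chooses a remaining component as the next position. We win at once if nothing remains. Each move increases the number of neighbors by at most one.

We use the following part of [13, Theorem 1]. *For each $k$, every graph with no $2\times k$ grid minor has a coloring, with a number of colors bounded in terms of $k$, in which every connected subgraph without a cut vertex has a color appearing exactly once.* The $2\times k$ grid has an $F_k$ minor, so we may fix such a coloring of $G$.

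**Lemma 10.** *From a position with at most $w$ neighbors, we can force a pendant position in a number of moves bounded in terms of $k$ and $w$.*

*Proof.* We prove the following statement by induction on $t$, for all $w$. The lemma is the case $A=C$.

> Let $C$ be a position with at most $w$ neighbors. Let $A\subseteq C$ be nonempty and connected, use at most $t$ colors, and contain exactly one neighbor of each component of $C\setminus A$. Then in boundedly many moves, deleting only nodes of $A$, we can force a position that is pendant or disjoint from $A$.

The case $t=0$ is vacuous.

*Clearing a block.* Let $B$ be a block of $G[A]$. Each component of $C\setminus B$ has exactly one neighbor in $B$. So if a later position $C'$ meets $B$, then $C'\cap B$ is connected and contains exactly one neighbor of each component of $C'\setminus B$. Delete a uniquely colored node of $B$ if it is still present, and apply induction to the intersection of the position with $B$. Deleting only nodes of $B$, we force a position that is pendant or disjoint from $B$. We call this *clearing* $B$.

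*The block tree.* Mark a node of $A$ if it, or a component of $C\setminus A$ attached to it, has a neighbor outside $C$. Consider the incidence tree of the nodes and blocks of $G[A]$, rooted at a marked node. Let $\mathcal T$ be the union of its paths from the root to the marked nodes. An element of $\mathcal T$ is *special* if it is marked or has at least two children in $\mathcal T$.

A root-to-leaf path of $\mathcal T$ has fewer than $3kw$ special elements. To see this, follow it by a path $Q$ in $G[A]$. Each special element supplies a path from $Q$ to $N(C)$, either through its mark or through a child off the given tree path. These paths are disjoint outside $Q\cup N(C)$, and at most three start at any node of $Q$. Among $3kw$ of them, some $k$ would have distinct starts and a common end, giving an $F_k$ minor.

*The strategy.* For $u\in A$, let $C_u$ consist of the nodes of $A$ at or below $u$ in the incidence tree, with their attached components of $C\setminus A$. First delete the root. We then play in phases, each beginning at a component of $C_u-u$ for some deleted $u\in\mathcal T$. Such a position has at most $w+1$ neighbors.

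If the position is disjoint from $A$, we are done. Otherwise it is the branch under a child block $B$ of $u$, and there are three cases.

- If $B\notin\mathcal T$, the position is pendant.
- If $B$ is special, clear it. The result is pendant, or is a component of $C_{u'}-u'$ for a deleted child $u'\in\mathcal T$ of $B$.
- Otherwise follow $\mathcal T$ down from $B$ to the first special element. Let $u'$ be that element if it is a node, and its parent if it is a block. Delete $u'$. If the opponent chooses a component of $C_{u'}-u'$, the phase ends. Any other component contains no marked node and has its neighbors in $\{u,u'\}$. The nodes of $\mathcal T$ strictly between $u$ and $u'$, if any, are joints of a necklace, and we delete them in one move. The position is now pendant or meets just one block between $u$ and $u'$. Clearing that block leaves a pendant position.

Each phase takes boundedly many moves. Any two consecutive phases that do not end the game pass a special element, so there are $O(kw)$ phases. ∎

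On reaching a pendant position $C$, we delete any one of its nodes and apply Lemma 10 again. This forces a pendant position $C'\subsetneq C$, which we call **final**. Its neighbor $b$ lies in $C$.

Suppose $C\cap X=\emptyset$ and $|C|\le s_0$. Then $C$ is sealed by Lemma 7, all nodes above $b$ lie in $C$, and $b$ dominates $C'$. So $b$ guards every node of the final position.

### A.5 Counting the Iterations

*Proof of Theorem 2.* Let $n$ be large and put $t_0=\lceil\sqrt n\rceil$. If the test has not stabilized by time $t_0$, some class $X$ of $g_{t_0}$ has at most $\sqrt n$ nodes. If $G$ has two components and $X$ misses one, the components share no labels after time $t_0$. Lemma 1 then reduces the claim to the connected case. We may therefore assume that $X$ meets every component.

Take $Z_0$ from Lemma 9. From each component of $G-Z_0$, our strategy reaches a final position within $\mu$ moves, through positions with at most $w$ neighbors. Both $\mu$ and $w$ depend only on $k$. With $c$ from Lemma 5, put
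$$r=2\mu+1,\qquad s_j=\big\lfloor s_{j-1}^{1/(5c)}\big\rfloor\quad(1\le j\le r),\qquad\sigma=\lfloor\sqrt{s_r}\rfloor.$$

*Step 1: classify the nodes.* We build sets $Z_0\subseteq\dots\subseteq Z_r$, following all of the opponent's choices at once. After stage $j$ we keep a family of *live* positions, each a component of $G-Z_j$. Initially all components of $G-Z_0$ are live.

At stage $j$, a live position of size at most $s_j^3$ *waits*. Every larger live position $C$ makes its next move, as follows.

- If the move deletes a single node, add that node to $Z_j$. The remaining components become live.
- If the move deletes the joints of a necklace, add only the set $Y$ from Lemma 8 with $s=s_j$. Beads with all their neighbors in $Z_j$ become live. All other nodes of $C\setminus Y$ are guarded by nodes of $Y$.

Final positions cease to be live, and their nodes are guarded by a node of $Z_j$. Each move adds $O(|C|/s_j)$ nodes, so $|Z_j|=O(n/s_j)$.

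The positions waiting at stage $j$ are cells for $Z=Z_{j-1}$ and $s=s_j^3$. Lemma 5 gives a set $R_j$ for these parameters. Both $|R_j|$ and the number of iterations counted by that lemma are at most
$$|Z_{j-1}|(s_j^3\sigma)^c=O\big(ns_j^{4c}/s_{j-1}\big)=O(n/s_r).$$

Put $R=Z_r\cup R_1\cup\dots\cup R_r$, so that $|R|=O(n/s_r)$. Call a node *ordinary* if it is neither in $R$ nor guarded by a node of $Z_r$. An ordinary node stays in a live position throughout, and this position moves at most $\mu$ times. Since $r>2\mu$, any two ordinary nodes wait at a common stage.

*Step 2: classify the iterations.* Call a class *small* if it has at most $\sigma$ nodes, and *large* otherwise. Assign each iteration $t>t_0+s_0+3$ that refines the partition to the first applicable case.

1. **All new classes are large.** The large classes from all times form a forest under inclusion with at most $n/\sigma$ leaves. Each such iteration gives a distinct branching, so there are at most $n/\sigma$ of them.
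2. **A new small class meets $R$.** This happens at most $\sigma$ times for each node of $R$.
3. **A new small class contains a node guarded by $Z_r$.** By Lemma 6, this happens at most $3\sigma|Z_r|$ times.
4. **Two ordinary nodes are separated, and one enters a small class.** They wait at a common stage, so Lemma 5 bounds the number of these iterations by $O(n/s_r)$.
5. **None of the above holds.** Then some new small class consists of all the ordinary nodes of its parent class. Any other part of the parent has no ordinary node, and is large because cases 2 and 3 fail. That part is maximal among classes with no ordinary node. Such maximal classes are pairwise disjoint, so this happens at most $n/\sigma$ times.

The total number of iterations is
$$O\big(\sqrt n+n/\sigma+\sigma n/s_r\big)=O(n^{1-\varepsilon}),\qquad\varepsilon=\tfrac14(5c)^{-r}.\qquad∎$$

## B Limitations

We do not determine the best exponent for a given fan. Theorem 3 shows that $\varepsilon(k)=O(1/\log k)$, while the value supplied by our proof is much smaller. Particular classes excluding a fan may converge much faster than the general bound.

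The upper bound concerns the test. It transfers to architectures that simulate its iterations, but says nothing about their width, numerical precision or training.
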